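# Noise level estimation in convex regression: minimax rates and the critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the variance $\sigma^2$ of Gaussian noise from $n$ noisy values of an unknown bounded, Lipschitz, convex function on $[0,1]^d$. The design is a regular grid or an independent uniform sample. Following Golubev and Krymova, we judge an estimator by its distance from the unobservable mean square of the noise. For $d\le7$ the minimax distance has exact order $n^{a_d-1}$, where $a_d=d(d+3)/[(d+4)(d+6)]$. For $d\ge8$ we determine it, for each of the two designs, up to a logarithmic factor. Consequently $\sigma^2$ can be estimated at the rate $n^{-1/2}$, uniformly over the class, if and only if $d\le7$. On the grid, in every dimension, the minimax distance is polynomially larger than for functions with two bounded derivatives, and polynomially smaller than for any non-random quadratic form of the data.

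## 1. Introduction and main result

Suppose that we wish to estimate $\sigma^2\in[1,2]$ from the data
$$
Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,\tag{1}
$$
where the $\xi_i$ are independent standard Gaussian variables. The nuisance function $f$ belongs to the class $\mathcal C$ of convex $L$-Lipschitz functions $[0,1]^d\to[-L,L]$. We consider two designs.

- **Design G.** Here $n=N^d$, and the $X_i$ run through the grid $G_N=\{\frac1{2N},\frac3{2N},\dots,\frac{2N-1}{2N}\}^d$.
- **Design U.** The $X_i$ are independent, uniform on $[0,1]^d$, and independent of $\xi$.

We identify a function with the vector of its values at the design points when convenient. We write $\|h\|_A^2$ for the sum of $h^2$ over a finite set $A$, and $\|h\|_2$ for the norm in $L_2[0,1]^d$. Positive constants $c,C$ depend only on $d$ and $L$.

If $f$ were known, we would use $\|\sigma\xi\|^2/n$. Golubev and Krymova [1] measure the quality of an estimator by its deviation from this pseudo-estimator,
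$$
\Delta(\widehat\sigma^2)=\bigl|n\widehat\sigma^2-\|\sigma\xi\|^2\bigr|.
$$
When $\mathbf E\Delta=o(\sqrt n)$, the estimator is asymptotically efficient and $\Delta$ describes its second-order error. When $\mathbf E\Delta\gg\sqrt n$, the ratio $\mathbf E\Delta/n$ is the rate of estimation of $\sigma^2$ itself. Our aim is to find the order of
$$
r_n=\inf_{\widehat\sigma^2}\ \sup_{f\in\mathcal C,\ \sigma^2\in[1,2]}\mathbf E\Delta(\widehat\sigma^2).
$$

The usual approach replaces (1) by a linear model. Let $\Pi$ be the orthogonal projector onto a space $S\subset\mathbb R^n$ of dimension $D\le n/2$, and put $\widehat\sigma_S^2=\|Y-\Pi Y\|^2/(n-D)$. With $W=n(I-\Pi)/(n-D)$ we have
$$
n\widehat\sigma_S^2-\|\sigma\xi\|^2=f^\top Wf+2\sigma f^\top W\xi+\sigma^2\xi^\top(W-I)\xi .
$$
The matrix $W-I$ has trace zero and squared Frobenius norm at most $2D$. Hence
$$
\mathbf E\Delta(\widehat\sigma_S^2)\le 2\|f-\Pi f\|^2+4\sigma\|f-\Pi f\|+2\sigma^2\sqrt D.\tag{2}
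$$

If $f$ has bounded second derivatives, piecewise affine functions on the grid give $\|f-\Pi f\|^2=O(nD^{-4/d})$. Then (2) yields
$$
\mathbf E\Delta=O\bigl(n^{\max\{d/(d+8),\,1-4/d\}}\bigr),\tag{3}
$$
and the rate $n^{-1/2}$ is attainable up to $d=8$.

For recovering $f$ in mean square, convexity is as good as two derivatives, so one might expect (3) to hold on $\mathcal C$. However, a convex function can have creases, and no space chosen in advance approximates all of them well enough (see Section 2). On the other hand, pronounced creases are visible in the data. This suggests choosing $S$ after a preliminary estimate of $f$. The following deterministic result makes that possible.

**Theorem 1.** *Let $g\in\mathcal C$ and $\epsilon\in(0,1/2)$, and let $N\ge2$ and $T\ge1$ be integers. There is a linear space $S$ of functions on $G_N$ with*
$$
\dim S\le C(\epsilon^{-1/2}+\log N)^d\,T^d
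$$
*such that every convex function $f$ on $[0,1]^d$ satisfies*
$$
\min_{s\in S}\|f-s\|_{G_N}^2\le CT^{-3}\bigl(\|f-g\|_{G_N}^2+N^d\epsilon^2\bigr).\tag{4}
$$

Thus a space built from $g$ alone approximates every nearby convex function much better than $g$ does. We apply the theorem with
$$
\rho=n^{-1/(d+4)},\qquad \epsilon=\rho^2,\qquad k=\rho^{-d}=n\epsilon^2,\qquad T=\lceil k^{1/(d+6)}\rceil.\tag{5}
$$
A good preliminary estimate has $\|f-g\|^2$ of order $k$. The main terms in (2) are then $kT^{-3}$ and $\sqrt{kT^d}$, and our choice of $T$ balances them.

We now define the estimator. By Bronshtein's theorem [2], $\mathcal C$ has an $\epsilon$-net $\mathcal N\subset\mathcal C$ in the uniform norm with $\log|\mathcal N|\le C\epsilon^{-d/2}=Ck$. Split the observations into halves $A$ and $B$. In design G use the parity of the first grid index, and in design U the parity of $i$. Let $g$ minimize $\|Y-g\|_B^2$ over $\mathcal N$.

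*In design G with $d\le7$*, restrict the space of Theorem 1 to $A$. Let $\Pi$ be the projector onto this restriction and $D$ its rank, and put
$$
Q_A=\frac{|A|}{|A|-D}\,\|Y-\Pi Y\|_A^2.\tag{6}
$$

*In design U*, apply Theorem 1 with $N=n$. Extend the functions of $S$ as constants to the cubes of side $1/n$ centred at the grid points, and adjoin $g$ to the space. Let $\Pi(x,x')$ be the kernel of the $L_2$-projector onto the result. With $Z_i=Y_i-g(X_i)$, put
$$
Q_A=\sum_{i\in A}Z_i^2-\frac1{|A|-1}\sum_{i,i'\in A,\ i\ne i'}Z_i\,\Pi(X_i,X_{i'})\,Z_{i'}.\tag{7}
$$

In both cases define $Q_B$ by exchanging the halves, and set $\widehat\sigma^2=(Q_A+Q_B)/n$. Design G with $d\ge8$ needs a different estimator, given in Section 2.

To state the main result, put
$$
a_d=\frac{d(d+3)}{(d+4)(d+6)},\qquad b_d=1-\frac3d-\frac1{d+4}.
$$
One checks that $b_d<a_d<1/2$ for $d\le7$, and $b_d>a_d>1/2$ for $d\ge8$.

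**Theorem 2.** *Fix $d\ge1$ and $L>0$. Let $\kappa=a_d$ in design U and $\kappa=\max\{a_d,b_d\}$ in design G. For all sufficiently large $n$,*
$$
c\,n^{\kappa}\le r_n\le C\,n^{\kappa}\quad\text{if } d\le7,
\qquad\qquad
\frac{c\,n^{\kappa}}{\log^6n}\le r_n\le C\,n^{\kappa}\quad\text{if } d\ge8.
$$

Since $\mathbf E\bigl|\|\sigma\xi\|^2-n\sigma^2\bigr|\le\sigma^2\sqrt{2n}$, we obtain the critical dimension.

**Corollary.** *In either design, if $d\le7$, then $\sqrt n(\widehat\sigma^2-\sigma^2)$ converges in distribution to $N(0,2\sigma^4)$, uniformly over $\mathcal C$. If $d\ge8$, the minimax value of $\mathbf E|\widetilde\sigma^2-\sigma^2|$ lies between $cn^{\kappa-1}\log^{-6}n$ and $Cn^{\kappa-1}$, so the rate $n^{-1/2}$ is unattainable.*

For example, in dimension 8 the rate is $n^{-10/21}$ in design U and $n^{-11/24}$ in design G, up to logarithms.

**Remarks.**

1. For smooth regression functions, the second-order error was studied by Hall and Marron [3]. Its data-driven minimization over ordered spectral regularizations of a fixed linear model is the subject of [1]. The threshold $d=8$ for two derivatives is due to Spokoiny [4]. Hölder classes with random design are treated in [5–7]. Under shape constraints, Meyer and Woodroofe [8] studied the residual variance of least squares and its bias correction. For estimation of a multivariate convex function itself, see [9]. We know of no earlier minimax result for $\sigma^2$ over $\mathcal C$.

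2. Cai and Low [10] showed that quadratic rules can be suboptimal for a quadratic functional over $\ell_p$ and Besov balls, and they improved them by thresholding. Here the gain comes from the sign of the curvature, through Theorem 1. Localized approximation widths are used for testing in ellipsoids in [11]. The correction in (7) is the standard second-order U-statistic [12, 13]; what is new is the space onto which it projects.

3. The covering behind Theorem 1 is a functional relative of economic cap coverings [14]. We construct it with the logarithmic Laplace transform, following ideas of Klartag [15] and of Bubeck and Eldan [16]. The lower bounds hide a crease of random position and direction in each of about $k$ small cubes. A crease can carry a small oscillation of either sign without destroying convexity. Averaged over directions, as in Matheron's turning bands method [17], these oscillations have exactly the covariance of white noise at separated points. For $d\ge8$ we also match moments, in the tradition of [18, 19].

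4. In design U, the statistic $n^{-1}\sum Y_i^2$ estimates $\sigma^2+\|f\|_2^2$ at the rate $n^{-1/2}$. Therefore, when $\sigma$ is unknown, the functional $\|f\|_2^2$ has the same critical dimension, and the same rates for $d\ge8$.

5. We do not determine the power of the logarithm for $d\ge8$. The estimators (6) and (7) use $L$ and a search over a net, and we make no claim about their computational cost.

## 2. Noise level estimation on a regular grid

This section concerns design G. We show that a simple procedure attains the rate $n^{-1/2}$ for $2\le d\le7$ and the upper bound of Theorem 2 for $d\ge8$. It discards the half of the domain where $f$ looks most curved and averages squared second differences over the rest.

Let $d\ge2$, index the observations by points of $\mathbb Z^d$, and let $e_1,\dots,e_d$ be the coordinate vectors. Put $R=\lceil N^{4/(d+4)}\rceil$ and $H=16R+1$. Place in the grid a regular array of $M=\lfloor N/H\rfloor^d$ adjacent cubes with $H$ points per side, and denote their centres by $z_j$. Let
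$$
\mathcal E=(2\mathbb Z)^d\cap[-4R,4R]^d .
$$
Let $\mathcal O$ be the set of integer points of $(-R,R)^d$ whose first coordinate is divisible by 3 and whose second coordinate is odd. For each cube compute
$$
U_j=R^{-d/2}\sum_{z\in\mathcal E}\bigl[Y(z_j+2z)-Y(z_j+z)\bigr],
$$
$$
V_j=\frac1{6|\mathcal O|}\sum_{z\in\mathcal O}\bigl[Y(z_j+z-e_1)-2Y(z_j+z)+Y(z_j+z+e_1)\bigr]^2 .
$$
Let $J$ consist of the $\lfloor M/2\rfloor$ indices with the smallest $U_j$, and set
$$
\check\sigma^2=\frac1{|J|}\sum_{j\in J}V_j .
$$
This estimator takes $O(n)$ operations and uses neither $L$ nor any bound on $\sigma$. The second part of the next theorem shows that no non-random quadratic form attains the rate of Theorem 2.

**Theorem 3.** *In design G the following hold for all sufficiently large $n$.*

*(a) If $d\ge2$, then for all $f\in\mathcal C$ and $\sigma^2\in[1,2]$,*
$$
\mathbf E|\check\sigma^2-\sigma^2|\le C\bigl(n^{-1/2}+n^{b_d-1}\bigr).
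$$

*(b) If $d\ge1$, then for every non-random symmetric matrix $W$,*
$$
\sup_{f\in\mathcal C,\ \sigma^2\in[1,2]}\mathbf E\Delta(Y^\top WY/n)\ge c\,n^{\max\{d/(d+6),\,1-3/d\}} .
$$

Part (b) covers difference estimators, kernel and spline residuals, and the spectral estimators of [1], whenever their tuning parameters are non-random. In dimension 7 none of them attains the rate $n^{-1/2}$ on $\mathcal C$, whereas $\check\sigma^2$ does. The exponents of $n$ in $\mathbf E\Delta$ compare as follows.

| $d$ | 1 | 2 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| two derivatives, upper bound (3) | 1/9 | 1/5 | 3/7 | 7/15 | 1/2 |
| convex, minimax | 4/35 | 5/24 | 9/20 | 70/143 | 13/24 |
| convex, lower bound for quadratic forms | 1/7 | 1/4 | 1/2 | 4/7 | 5/8 |

## 3. Appendix

### 3.1. Auxiliary results

Let $\mathbb B(r)$ be the closed Euclidean ball of radius $r$ about the origin. In the first lemma it is essential that the constants do not depend on the lattice.

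**Lemma 1.** *There is $c_0=c_0(d)\in(0,1)$ with the following property. For every full-rank lattice $\mathbb L\subset\mathbb R^d$ and every integer $T\ge1$, there is a space $S_0$ of functions on $\mathbb L\cap\mathbb B(c_0)$, with $\dim S_0\le(2T)^d$, such that every convex $\phi$ on $\mathbb B(1)$ satisfies*
$$
\min_{s\in S_0}\|\phi-s\|^2_{\mathbb L\cap\mathbb B(c_0)}\le256\,d\,T^{-3}\|\phi\|^2_{\mathbb L\cap\mathbb B(1)} .
$$

*Proof.* We begin with one variable. Let $m\ge1$ be an integer, let $\phi$ be convex on $[-4m,4m]$, and put $F^2=m^{-1}\sum_{|z|\le4m}\phi^2(z)$. Each of $[m,2m]$, $[3m,4m]$ and their reflections contains an integer at which $|\phi|\le F$. By convexity, the increments $\phi(z+1)-\phi(z)$, $-m\le z<m$, form a nondecreasing sequence in $[-2F/m,2F/m]$.

Cut $[-m,m]$ into $T$ intervals of equal length and group the integers accordingly. On a group of at most two points, $\phi$ is affine. Any other group has diameter at most $2m/T$ and at most $4m/T$ points. If the increments vary by $\tau$ within it, then $\phi$ is within $2m\tau/T$ of an affine function there. The numbers $\tau$ sum to at most $4F/m$. So the squared distance from $\phi$ to the groupwise affine functions is at most
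$$
\frac{4m}T\Bigl(\frac{2m}T\Bigr)^2\Bigl(\frac{4F}m\Bigr)^2=256\,T^{-3}\sum_{|z|\le4m}\phi^2(z).\tag{8}
$$

Every lattice has a basis with $\prod|\mathbf b_i|\le C_d\det\mathbb L$, where $C_d=2^{d(d-1)/4}$ [20]. By Cramer's rule and Hadamard's inequality, $y=\sum z_i\mathbf b_i$ implies $|z_i||\mathbf b_i|\le C_d|y|$. Put
$$
m_i=\Bigl\lfloor\frac1{4d|\mathbf b_i|}\Bigr\rfloor,\qquad c_0=\frac1{4dC_d}.
$$
The lattice box $P=\{|z_i|\le m_i\text{ for all }i\}$ contains $\mathbb L\cap\mathbb B(c_0)$. The box $\{|z_i|\le4m_i\text{ for all }i\}$ lies in $\mathbb B(1)$.

Let $\Pi_i$ act in $\mathbb R^P$ as the above one-dimensional projector in the variable $z_i$, with $\Pi_i=I$ if $m_i=0$. These orthogonal projectors commute. Their product has rank at most $(2T)^d$, and $I-\prod\Pi_i\preceq\sum(I-\Pi_i)$. It remains to sum (8) over the lines in each of the $d$ directions. ∎

We next construct the creases. Fix two smooth functions.

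- The function $\chi\ge0$ has compact support in $(-1,1)^d$ and satisfies $\sum_{j\in\mathbb Z^d}\chi^2(y-j)=1$.
- The function $\psi\not\equiv0$ is supported in $[-1/2,1/2]$, is orthogonal to the polynomials of degree less than $d$, and satisfies $|\psi''(s)|\le(1+s^2)^{-3/2}$. A small multiple of the $d$-th derivative of a bump will do.

Let $\theta$ consist of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2d+1}$. Let $\zeta$ be independent of $\theta$ and uniform on $[-2d,2d]$, and write $w=(\theta,\zeta)$. For any $\rho,t\in(0,1]$ and $j\in\mathbb Z^d$, put $\chi_j(x)=\chi(x/\rho-j)$ and
$$
u_{j,w}(x)=\rho^2t\,\chi_j(x)\sqrt{1+s^2},\qquad
v_{j,w}(x)=\rho^2t\,\chi_j(x)\,\psi(s),\qquad
s=\frac{\langle\theta,x/\rho-j\rangle-\zeta}{t}.
$$
Both functions are bounded by $C\rho^2$ and vanish outside $I_j=\rho\,(j+(-1,1)^d)$. Finally, let $f_0(x)=L|x|^2/(4d)$.

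**Lemma 2.** *There are constants $\alpha_0,c_1>0$, not depending on $\rho$ or $t$, such that the following hold.*

*(a) A finite sum $f_0+\sum_i\alpha_i(u_{j_i,w_i}+\gamma_iv_{j_i,w_i})$ belongs to $\mathcal C$ provided that $\alpha_i\ge0$, $|\gamma_i|\le1$, and $\sum_{i:\,j_i=j}\alpha_i\le\alpha_0$ for every $j$.*

*(b) There is a function $\Omega$ with $\Omega(0)=1$, $|\Omega|\le1$, and $\Omega(h)=0$ for $|h|\ge1$, such that*
$$
\mathbf E\,v_{j,w}(x)v_{j,w}(x')=c_1\rho^4t^3\chi_j(x)\chi_j(x')\,\Omega\Bigl(\frac{x-x'}{\rho t}\Bigr).
$$

*Proof.* (a) In the variable $y=x/\rho-j$, the function $t[\sqrt{1+s^2}+\gamma\psi(s)]$ is convex. It is bounded on $[-1,1]^d$ together with its gradient, uniformly in $t$, $w$ and $\gamma$. By the product rule, $u_{j,w}+\gamma v_{j,w}$ has value and gradient bounded by $C$, and Hessian $\succeq-CI$. Each point lies in at most $2^d$ cubes $I_j$. Since $f_0$ has Hessian $LI/(2d)$, and value and gradient at most $L/2$, a small $\alpha_0$ suffices.

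(b) Let $\omega(s)=\int\psi(r)\psi(r+s)\,dr$. For $x\in I_j$, all values of $\zeta$ with $\psi(s)\ne0$ lie in $[-2d,2d]$. Integrating over $\zeta$ gives the formula with
$$
c_1=\frac{\omega(0)}{4d},\qquad \Omega(h)=\frac{\mathbf E\,\omega(\langle\theta,h\rangle)}{\omega(0)}.
$$
The function $\omega$ is supported in $[-1,1]$, is bounded by $\omega(0)$, and is orthogonal to the polynomials of degree less than $2d$. The variable $\langle\theta,h\rangle/|h|$ has density proportional to $(1-r^2)^{d-1}$ on $[-1,1]$. For $|h|\ge1$, the value $\Omega(h)$ is therefore a multiple of
$$
\int\omega(s)\bigl(1-s^2/|h|^2\bigr)^{d-1}ds=0.\qquad∎
$$

Summing (b) over $j$, we obtain at any design points
$$
\sum_j\mathbf E\,v_{j,w}v_{j,w}^\top=c_1\rho^4t^3\,\Gamma,\qquad
\Gamma_{ii}=1,\qquad|\Gamma_{ii'}|\le\mathbf 1\{|X_i-X_{i'}|<\rho t\}.\tag{9}
$$

The last two lemmas compare Gaussian mixtures. In both, $\varphi$ is the standard Gaussian density, and the Gaussian summands are independent of everything else.

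**Lemma 3.** *Let $u,v$ be possibly dependent random vectors of norm at most $1/2$, and let $\Sigma=\mathbf Evv^\top$. Let $\gamma$ be an independent symmetric random sign. If $p_0$ and $p_1$ are the densities of $u+\xi$ and $u+\gamma v+\xi$, then*
$$
\int\frac{(p_1-p_0)^2}{p_0}\le C\,\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma .
$$

*Proof.* After a translation, $\mathbf Eu=0$ and $\|u\|\le1$. Jensen's inequality gives $p_0\ge e^{-1/2}\varphi$. Let $(u',v')$ be an independent copy of $(u,v)$, and put $x=\langle v,u'\rangle$, $y=\langle u,v'\rangle$, $z=\langle v,v'\rangle$. The identity $\int\varphi(\cdot-a)\varphi(\cdot-b)/\varphi=e^{\langle a,b\rangle}$ yields
$$
\int\frac{(p_1-p_0)^2}{\varphi}=\mathbf E\,e^{\langle u,u'\rangle}\bigl[(\cosh x-1)(\cosh y-1)+\cosh x\cosh y\,(\cosh z-1)+\sinh x\sinh y\sinh z\bigr].
$$
The right-hand side is at most $C\,\mathbf E(x^2y^2+z^2)$. We have $y^2\le\|v'\|^2$ and $\mathbf E(x^2\mid u',v')\le\|\Sigma\|_{\rm op}$, so $\mathbf Ex^2y^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$. The same bound holds for $\mathbf Ez^2=\operatorname{tr}\Sigma^2$. ∎

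**Lemma 4.** *Let $\nu_+,\nu_-$ be finite measures on $\{v\in\mathbb R^n:\|v\|\le\eta\}$, where $\eta\le1$, and let $\nu=\nu_+-\nu_-$. Suppose that for some $\Sigma\succeq0$, some $K\ge2$ and all $s\in\mathbb R^n$,*
$$
\int\langle s,v\rangle^q\,\nu(dv)=s^\top\Sigma s\ \mathbf 1\{q=2\},\qquad q=1,\dots,K.
$$
*Let $Z_\pm$ be the sum of the points of a Poisson process with intensity $\nu_\pm$. Then the densities of $Z_++N(0,I)$ and $Z_-+N(0,I+\Sigma)$ differ in $L_1$ by at most $(\nu_++\nu_-)(\mathbb R^n)\,\eta^{K+1}$.*

*Proof.* Let $P_\tau$ be the convolution of $N(0,(1-\tau)\Sigma)$ with the compound Poisson law of intensity $\tau\nu_++(1-\tau)\nu_-$. Differentiating characteristic functions in $\tau$ shows that the difference of the two densities is $\int_0^1F*P_\tau\,d\tau$, where
$$
F=\int[\varphi(\cdot-v)-\varphi]\,\nu(dv)-\tfrac12\operatorname{tr}(\Sigma\nabla^2\varphi).
$$
It therefore suffices to bound $\int|F|$.

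Use the Hermite expansion $\varphi(y-v)/\varphi(y)=\sum_{q\ge0}h_q(y;v)$. Here $h_q$ is a homogeneous polynomial of degree $q$ in $v$. The $h_q$ are orthogonal in $L_2(\varphi)$, with squared norms $\|v\|^{2q}/q!$. By assumption, all terms of degree at most $K$ cancel in $F$. For each $v$, the remaining series has $L_1(\varphi)$-norm at most $(\sum_{q>K}\eta^{2q}/q!)^{1/2}\le\eta^{K+1}$. ∎

### 3.2. Proof of Theorem 1

We cover the grid by ellipsoids on which $g$ is almost affine, and apply Lemma 1 in each.

*The ellipsoids.* Consider the exponential family of log-concave densities
$$
\exp\{\langle p,y\rangle-g(y)/\epsilon-\Lambda(p)\},\qquad y\in[0,1]^d,\quad p\in\mathbb R^d,
$$
where $\Lambda(p)$ is the normalizing constant. The mean map $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^d$ onto $(0,1)^d$ [21, Chapter 3]. Denote its inverse by $p(x)$, and let $\Sigma_x$ be the covariance of the density with mean $x$. Then $p'(x)=\Sigma_x^{-1}$. Put
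$$
|h|_x=|\Sigma_x^{-1/2}h|,\qquad E(x,s)=\{y:|y-x|_x\le s\}.
$$

We use two standard facts [22, Section 5] about a log-concave density on $\mathbb R^d$ with mean zero and identity covariance. It lies between two positive constants on a fixed ball about the origin, and its third absolute moment is bounded. The radius and all these bounds depend only on $d$. They imply that, for a small $s_0=s_0(d)$:

(i) $E(x,2s_0)\subset(0,1)^d$, and $|g-l_x|\le C\epsilon$ on $E(x,s_0)$ for some affine function $l_x$;

(ii) $\frac12|h|_x\le|h|_y\le2|h|_x$ for all $y\in E(x,s_0)$ and all $h$.

Property (i) follows from the first fact by taking logarithms. For (ii), put $v=y-x$ and $x_\tau=x+\tau v$. The third derivatives of $\Lambda$ are third central moments, so the second fact gives
$$
\Bigl|\frac d{d\tau}|h|^2_{x_\tau}\Bigr|
=\bigl|\nabla^3\Lambda[\Sigma_{x_\tau}^{-1}h,\Sigma_{x_\tau}^{-1}h,\Sigma_{x_\tau}^{-1}v]\bigr|
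\le C|h|_{x_\tau}^2|v|_{x_\tau}.
$$
Taking $h=v$ shows that $1/|v|_{x_\tau}$ has a bounded derivative. Hence $|v|_{x_\tau}\le2s_0$ on $[0,1]$ if $s_0$ is small. For general $h$, the derivative of $\log|h|_{x_\tau}$ is then at most $Cs_0$ in absolute value, and (ii) follows.

*The covering.* Put $s=c_0s_0/5$. Choose a maximal set of grid points $x_1,\dots,x_m$ for which the ellipsoids $E(x_j,s)$ are disjoint. For every $x\in G_N$, the ellipsoid $E(x,s)$ meets some $E(x_j,s)$. Applying (ii) twice gives $|x-x_j|_{x_j}\le5s$. So the ellipsoids $E(x_j,c_0s_0)$ cover $G_N$.

If $y\in E(x_j,s_0)$, then $E(x_j,s)$ lies in $E(y,4s_0)$ and has volume at least that of $E(y,s/2)$. Consequently
$$
\text{each point belongs to at most }(8s_0/s)^d\text{ of the ellipsoids }E(x_j,s_0).\tag{10}
$$

*The number of ellipsoids.* By (i), each $E(x_j,s)$ lies in $[\frac1{4N},1-\frac1{4N}]^d$. By (ii), the integral of $(\det\Sigma_y)^{-1/2}$ over it is at least $c$. Hence
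$$
m\le C\int_{[\frac1{4N},\,1-\frac1{4N}]^d}\sqrt{\det p'(y)}\,dy.\tag{11}
$$

We claim that
$$
|p_i(y)|\le\frac L\epsilon+\frac1{\min\{y_i,1-y_i\}}.\tag{12}
$$
Suppose that $\lambda=p_i-L/\epsilon>0$. Given the other coordinates, the distance of the $i$-th coordinate from 1 has density $e^{-\lambda r}$ times a nonincreasing function of $r\ge0$. Its mean is thus at most $1/\lambda$, that is, $1-y_i\le1/\lambda$. The case $p_i<-L/\epsilon$ is symmetric, and (12) follows.

Cover $[\frac1{4N},1-\frac1{4N}]$ by $[\epsilon,1-\epsilon]$ and at most $C\log N$ intervals of the form $[2^{-q}\epsilon,2^{1-q}\epsilon]$, $q\ge1$, or their reflections about $1/2$. The length of an interval, multiplied by the maximum of the right-hand side of (12) on it, is at most $(L+1)/\epsilon$ for the central interval and at most $L+1$ for the others. For a product $P$ of $d$ such intervals, the Cauchy–Schwarz inequality and a change of variables give
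$$
\int_P\sqrt{\det p'(y)}\,dy\le\sqrt{\operatorname{vol}(P)\,\operatorname{vol}(p(P))}.
$$
Bound $p(P)$ by a box using (12), and sum over $P$. Then (11) gives $m\le C(\epsilon^{-1/2}+\log N)^d$.

*The space.* Assign each grid point to one ellipsoid $E(x_j,c_0s_0)$ containing it. The map $y\mapsto s_0^{-1}\Sigma_{x_j}^{-1/2}(y-x_j)$ takes $E(x_j,s_0)$ to $\mathbb B(1)$, and takes $x_j+N^{-1}\mathbb Z^d$ to a lattice. By (i), all points of this lattice in $\mathbb B(1)$ come from $G_N$.

On the points assigned to $j$, take the space of Lemma 1 and adjoin $l_{x_j}$. Let $S$ be the direct sum of these spaces, so that $\dim S\le m[(2T)^d+1]$. Lemma 1, applied to the convex functions $f-l_{x_j}$, gives
$$
\min_{h\in S}\|f-h\|^2_{G_N}\le CT^{-3}\sum_j\|f-l_{x_j}\|^2_{G_N\cap E(x_j,s_0)}.
$$
Together with (i) and (10), this proves (4). ∎

### 3.3. Proof of Theorem 2

We use the notation (5). Note that $k^{(d+3)/(d+6)}=n^{a_d}$ and $\sqrt k=o(n^{a_d})$.

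**Upper bounds.** Choose $g_0\in\mathcal N$ within $\epsilon$ of $f$. The definition of $g$ implies
$$
\|g-f\|_B^2\le k+2\sigma\langle\xi,g-g_0\rangle_B\le k+2\sigma\xi^*\bigl(\|g-f\|_B+\sqrt k\bigr).
$$
Here, given the design, $\xi^*$ is the largest absolute value of at most $|\mathcal N|$ standard Gaussian variables. Thus $\|g-f\|_B\le\sqrt k+2\sigma\xi^*$. With $h=f-g$ we obtain
$$
\mathbf E\|h\|_B^2\le Ck.\tag{13}
$$
In both designs the dimension of the chosen space satisfies $D\le CkT^d\le Cn^{2a_d}$.

*Design G, $d\le7$.* On a grid line in the first direction, the second differences of a function in $\mathcal C$ are nonnegative and sum to at most $2L/N$. Their squares therefore sum to at most $4L^2/N^2$. Compare $h$ at a point of $A$ with the average of its two neighbours, which lie in $B$. At the ends of the line use the Lipschitz condition. This gives
$$
\|h\|_A^2\le C\|h\|_B^2+CN^{d-3}.
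$$
Since $N^{d-3}\le N^{d^2/(d+4)}=k$, it follows from (4) and (13) that $\mathbf E\|f-\Pi f\|_A^2\le CkT^{-3}$.

Also $D\le|A|/2$ for large $n$, because $a_d<1/2$. The projector is independent of the noise on $A$, so (2) applies conditionally on $g$. We obtain
$$
\mathbf E\bigl|Q_A-\|\sigma\xi\|_A^2\bigr|\le Cn^{a_d}.\tag{14}
$$

*Design U, any $d$.* Put $\lambda=1/(4L^2)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, every fixed $g'\in\mathcal N$ satisfies
$$
\mathbf E\exp\bigl\{\lambda\bigl(\tfrac12|B|\,\|f-g'\|_2^2-\|f-g'\|_B^2\bigr)\bigr\}\le1 .
$$
The expected maximum over $\mathcal N$ of the expression in parentheses is thus at most $\lambda^{-1}\log|\mathcal N|$. With (13), this gives $n\mathbf E\|h\|_2^2\le Ck$.

Replacing $f$ or $g$ by its step approximation on the cubes of side $1/n$ changes it by at most $C/n$. Since the space contains $g$, inequality (4) yields
$$
\|h-\Pi h\|_2^2=\|f-\Pi f\|_2^2\le CT^{-3}(\|h\|_2^2+\epsilon^2)+Cn^{-2}.
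$$

Now condition on $g$. The first sum in (7), minus $\|\sigma\xi\|_A^2$, has mean $|A|\,\|h\|_2^2$ and variance at most $Cn\|h\|_2^2$. The subtracted term has mean $|A|\,\|\Pi h\|_2^2$. We have $\mathbf E(Z_i^2\mid X_i)\le C$ and $\iint\Pi^2(x,x')\,dx\,dx'=D$, so the variance formula for a U-statistic bounds its variance by $C(n\|h\|_2^2+D)$. Therefore
$$
\mathbf E\bigl|Q_A-\|\sigma\xi\|_A^2\bigr|\le n\mathbf E\|h-\Pi h\|_2^2+C\,\mathbf E\sqrt{n\|h\|_2^2+D},
$$
and (14) holds again.

Adding the same bound for $Q_B$ proves the upper bound in these cases. For design G with $d\ge8$ it follows from Theorem 3(a), which is proved independently in Section 3.4.

**Lower bound for $d\le7$.** Take $\sigma=1$ and $t=k^{-1/(d+6)}$. The number $n(\rho t)^d=n^{1-2a_d}$ is a positive power of $n$. Hence every coordinate cube of side $s\ge\rho t$ contains at most $Cns^d$ design points, and at least $cns^d$ if it lies in $[0,1]^d$. This is clear for the grid. In design U it holds with probability tending to one, by Chernoff's bound for the cells of a mesh of size about $\rho t/4$. We fix a design with this property. The priors below do not depend on it.

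Consider the $j\in(2\mathbb Z)^d$ with $I_j\subset[0,1]^d$. These cubes are disjoint, and their number is of order $k$. For a small constant $\alpha\le\alpha_0$, put
$$
f=f_0+\alpha\sum_j\bigl(u_{j,w_j}+\gamma_jv_{j,w_j}\bigr),
$$
where the $w_j$ are independent copies of $w$. Under $\mathbf P_0$ all $\gamma_j$ are zero. Under $\mathbf P_1$ they are independent symmetric signs. By Lemma 2(a), $f\in\mathcal C$ in both cases.

Since $n\rho^{d+4}=1$, the vectors $\alpha u_{j,w}$ and $\alpha v_{j,w}$ have norm at most $C\alpha\le1/2$. Let $\Sigma_j=\alpha^2\mathbf Ev_{j,w}v_{j,w}^\top$. By Lemma 2(b), bounding the operator norm by the largest absolute row sum,
$$
c\alpha^2t^3\le\operatorname{tr}\Sigma_j\le C\alpha^2t^3,\qquad
\|\Sigma_j\|_{\rm op}\le C\alpha^2\rho^4t^3\,n(\rho t)^d=C\alpha^2t^{d+3}.
$$
Lemma 3 bounds the chi-square divergence within one cube by $C\alpha^4t^{d+6}=C\alpha^4/k$. The cubes are independent, so the divergence between the two laws of $Y$ is at most $e^{C\alpha^4}-1$. Fix $\alpha$ so small that their total variation distance is at most $1/4$.

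Any estimator $\widetilde\sigma^2$ gives an estimator $\|Y-f_0\|^2-n\widetilde\sigma^2$, with absolute error $\Delta(\widetilde\sigma^2)$, of the random variable
$$
\Theta=\|Y-f_0\|^2-\|\xi\|^2=\|f-f_0\|^2+2\langle f-f_0,\xi\rangle .
$$
Under either prior, $\Theta$ is a sum of at most $Ck$ independent terms of bounded variance. Its two means differ by
$$
\ell=\sum_j\operatorname{tr}\Sigma_j\ge ckt^3=cn^{a_d}\gg\sqrt k .
$$
So $\Theta$ is within $\ell/4$ of its mean with probability $1-o(1)$. Comparing the estimator of $\Theta$ with the midpoint of the two means defines a test, whose two error probabilities sum to at least $3/4$. Hence
$$
\mathbf P_0\{\Delta\ge\ell/4\}+\mathbf P_1\{\Delta\ge\ell/4\}\ge3/4-o(1).
$$
After averaging over the design in case U, we obtain $r_n\ge cn^{a_d}$.

**Lower bound for $d\ge8$.** We now make the oscillations imitate an increase of $\sigma^2$. Take $t=1/(N\rho)$ in design G and $t=k^{-1/(d+6)}$ in design U. In both cases $kt^3=n^\kappa$. Put $K=\lceil\log n\rceil$ and $\alpha=\alpha_0/\log n$.

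Markov's inequality for polynomials gives $|P''(0)|\le4K^4\max_{[0,1]}|P|$ when $\deg P\le K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[0,1]$, of total variation at most 1, such that
$$
\int\lambda^q\,\mu(d\lambda)=\frac{\mathbf 1\{q=2\}}{2K^4},\qquad q=0,\dots,K.
$$
Let $\pi$ be the signed measure with mass $1/2$ at $\pm1$ and mass $-1$ at $0$.

Consider quadruples $(j,w,\lambda,\gamma)$, where $j$ runs over the at most $Ck$ indices for which $I_j$ meets $[0,1]^d$. Equip them with the product of counting measure, the law of $w$, $\mu$ and $\pi$. Let $m_+$ and $m_-$ be the positive and negative parts of this product. Each has mass at most 2 for each $j$. Define two priors by
$$
f_\pm=f_0+\sum\alpha\lambda\,(u_{j,w}+\gamma v_{j,w}),
$$
where the sum runs over a Poisson process with intensity $m_\pm$. The probability that some $j$ occurs more than $\log n$ times is at most $Ck(2e/\log n)^{\log n}=o(1)$. By Lemma 2(a), $f_\pm\in\mathcal C$ with probability $1-o(1)$.

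Fix a design with at most $Cn\rho^d$ points in every $I_j$. This holds on the grid, and with probability $1-o(1)$ in design U. Let $\nu_\pm$ be the image of $m_\pm$ under the map that sends a quadruple to the vector $\alpha\lambda(u_{j,w}+\gamma v_{j,w})\in\mathbb R^n$. These vectors have norm at most $\eta=C\alpha$.

By the choice of $\mu$, the moments of $\nu_+-\nu_-$ of orders $q\le K$, $q\ne2$, vanish. For $q=2$ we use $\int\langle s,u+\gamma v\rangle^2\pi(d\gamma)=\langle s,v\rangle^2$ and (9). The hypothesis of Lemma 4 therefore holds with
$$
\Sigma=\delta\Gamma,\qquad\delta=\frac{c_1\alpha^2\rho^4t^3}{2K^4}\asymp\frac{n^{\kappa-1}}{\log^6n}.
$$
So the laws of $f_++N(0,I)$ and $f_-+N(0,I+\delta\Gamma)$ are within $Ck\eta^{K+1}=o(1)$ in total variation.

In design G, (9) gives $\Gamma=I$. In design U it gives
$$
\delta^2\,\mathbf E\|\Gamma-I\|_F^2\le C\delta^2n^2(\rho t)^d\le\frac{Ckt^{d+6}}{\log^{12}n}\to0 .
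$$
When $\delta\|\Gamma-I\|_F\le1/2$, the Kullback–Leibler divergence of $N(0,I+\delta\Gamma)$ from $N(0,(1+\delta)I)$ is at most $\delta^2\|\Gamma-I\|_F^2$.

Thus, in both designs, the laws of the data under $(f_+,\ \sigma^2=1)$ and $(f_-,\ \sigma^2=1+\delta)$ are at total variation distance $o(1)$. This remains true after conditioning the priors on $\mathcal C$. Every estimator therefore has $\sup\mathbf E|\widetilde\sigma^2-\sigma^2|\ge c\delta$. Since $\kappa>1/2$,
$$
r_n\ge cn\delta-2\sqrt{2n}\ge\frac{cn^\kappa}{\log^6n}.\qquad∎
$$

### 3.4. Proof of Theorem 3

(a) In grid units $f$ is $(L/N)$-Lipschitz. Extend it to a convex function on $\mathbb R^d$ with the same Lipschitz constant. Let $\phi_j(z)$ be $f(z_j+z)$ minus a supporting affine function at $z=0$. Then $\phi_j\ge0$, $\phi_j(0)=0$, and $\phi_j(2z)\ge2\phi_j(z)$. Since $\mathcal E$ is symmetric,
$$
\mu_j:=\mathbf EU_j=R^{-d/2}\sum_{z\in\mathcal E}[\phi_j(2z)-\phi_j(z)]\ge R^{-d/2}\sum_{z\in\mathcal E}\phi_j(z).
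$$

We first show that $\mu_j$ controls the bias of $V_j$. Each vertex of $[-2R,2R]^d$ is the barycentre of $(2R+1)^d$ distinct points of $\mathcal E$. By convexity, $0\le\phi_j\le R^{-d/2}\mu_j$ on this cube. The increments of $\phi_j$ in direction $e_1$ inside $[-R,R]^d$ are then at most $R^{-d/2-1}\mu_j$ in absolute value. On each of the at most $CR^{d-1}$ lines, the second differences are nonnegative and sum to at most twice this number. Consequently
$$
0\le\beta_j:=\mathbf EV_j-\sigma^2\le CR^{-d-3}\mu_j^2.\tag{15}
$$

Next we bound the average $\bar\mu$ of the $\mu_j$. For $z\in[-8R,8R]^d$, convexity gives
$$
\phi_j(z)\le\sum_{i=1}^d\bigl[\phi_j(dHe_i)+\phi_j(-dHe_i)\bigr]
=\sum_{i=1}^d\bigl[f(z_j+dHe_i)-2f(z_j)+f(z_j-dHe_i)\bigr].
$$
Along a row of $\lfloor N/H\rfloor$ centres in direction $e_i$, the $i$-th brackets telescope to at most $2d^2LH/N$. Hence $\bar\mu\le CR^{d/2}(R/N)^2\le C$.

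The variables $\eta_j=U_j-\mu_j$ have bounded variance. If $j\in J$, at least $M/2$ of the $U_i$ are not smaller than $U_j$. So $U_j\le2M^{-1}\sum_i|U_i|$, and
$$
0\le\mu_j\le2\bar\mu+\frac2M\sum_i|\eta_i|+|\eta_j|.
$$
Squaring and summing gives $\mathbf E\sum_{j\in J}\mu_j^2\le CM$. By (15), the average $\bar\beta$ of the $\beta_j$ over $J$ satisfies
$$
\mathbf E\bar\beta\le CR^{-d-3}\le Cn^{b_d-1}.
$$

The triples of observations that enter the $V_j$ are disjoint, and none of these observations enters any $U_i$. Given $J$, the estimator $\check\sigma^2$ is thus an average of at least $cn$ squares of independent Gaussian variables of variance $\sigma^2$. Its conditional bias is $\bar\beta$, and its conditional variance is at most $C(1+\bar\beta)/n$. This proves (a).

(b) Let $r$ denote the supremum, and take $\sigma=1$. At $f=0$ we obtain $|\operatorname{tr}(W-I)|\le r$. We also obtain $\|W-I\|_F\le Cr$, since the $L_1$ and $L_2$ norms of Gaussian quadratic forms are equivalent. At a general $f\in\mathcal C$ the mean error is $f^\top Wf+\operatorname{tr}(W-I)$, so $|f^\top Wf|\le2r$.

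Use Lemma 2 with $\rho=1$, and apply the last inequality to $f_0+\alpha_0(u_{j,w}+\gamma v_{j,w})$ for $\gamma=-1,0,1$. The second difference in $\gamma$ gives $|v_{j,w}^\top Wv_{j,w}|\le Cr$. Average over $w$ and sum over the $2^d$ indices $j$ that contribute. By (9),
$$
t^3\bigl|n+\operatorname{tr}[(W-I)\Gamma]\bigr|\le Cr .
$$

For $t=1/N$ we have $\Gamma=I$, and hence $r\ge cn^{1-3/d}$.

For $d\le6$ we may also take $t=n^{-2/(d+6)}\ge1/N$. Then $\|\Gamma\|_F\le Cnt^{d/2}$, and
$$
n^{d/(d+6)}=nt^3\le Cr\,(1+nt^{3+d/2})=2Cr .
$$
Since $d/(d+6)\le1-3/d$ for $d\ge6$, these two bounds prove (b). ∎
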